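\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{{\rm tr}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{Deterministic Operator Networks:\\ Optimal Branch Rates Independent of the Input Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a deterministic operator network (DetONet), shallow $\mathrm{ReLU}^k$ features are prescribed and only a linear readout is fitted. For $M$ quasi-uniform branch neurons acting on $q$ input coordinates, Lee and Lee proved the rate $M^{-1/2-(2k+1)/(2q)}$, with a constant depending on $q$. We construct explicit branch features for which neither the exponent nor the constant depends on $q$. For Darcy flow, under the summability conditions that give sparse polynomials the mean-square order $s$, the branch error is $O(M^{-\min\{s,k+1\}})$. Lognormal permeabilities are included, with an arbitrarily small loss in the exponent if $s\ge k+1$. The features do not depend on the law of the inputs, and one choice serves all algebraic decay rates. The exponent cannot be improved even if all hidden parameters are trained. In contrast, for standardized Gaussian codes, quasi-uniformity guarantees no algebraic rate.
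\end{abstract}

\section{Introduction}\label{sec:intro}

A DeepONet~\cite{lu} approximates a solution operator by sums of products of trunk functions of space and branch functions of an encoded input. Lee and Lee~\cite{lee} introduced the DetONet, in which both families consist of $\mathrm{ReLU}^k$ neurons with fixed, quasi-uniform parameters. Their main approximation result~\cite[Theorem~3.3]{lee} bounds the error by the sum of a modeling error, a trunk term, and the branch term
\begin{equation}\label{eq:old}
C(q)\,M^{-\frac12-\frac{2k+1}{2q}}\,\|g\|_{H^{(q+2k+1)/2}}.
\end{equation}
Here $M$ is the number of branch neurons and $g$ is the solution as a function of the $q$ encoded coordinates. For an input with infinitely many degrees of freedom, the modeling error vanishes only as $q\to\infty$. In this limit the exponent in~\eqref{eq:old} falls to $\frac12$, and neither the constant nor the norm is controlled. Thus~\eqref{eq:old} gives no convergence rate for the operator itself.

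For fixed $q$, the exponent in~\eqref{eq:old} comes from~\cite{lmx}. It is the saturation order for antipodally quasi-uniform parameters, both on the sphere~\cite{mx} and on bounded domains~\cite{ylmx}. With neurons adapted to a very smooth target, Siegel and Xu~\cite{sx} reached the order $k+1$ up to a logarithm, again in fixed dimension. In infinite dimension, high algebraic rates are known for sparse polynomials~\cite{bcdm,cds,dnsz,msz} and for deep networks that emulate them~\cite{sz1,sz2}. The shallow $\tanh$ emulation of $n$ polynomial terms in~\cite{dlm} has the superpolynomial width bound $O(n(C\log n)^{C\log n})$. Bounds for random features and for operators of Barron type~\cite{cao,ln} rest on sampling arguments of order $M^{-1/2}$.

We show that a single prescribed layer of $\mathrm{ReLU}^k$ neurons attains the sparse polynomial rates, up to the order $k+1$. Our results are the following.
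\begin{itemize}
\item \emph{A branch rate independent of $q$.} For targets with weighted mixed smoothness of index $s>0$, explicit features replace~\eqref{eq:old} by $CM^{-\min\{s,k+1\}}$, with $C$ independent of $q$ (Theorem~\ref{thm:rate}). The coordinates may have any independent symmetric laws with uniformly bounded exponential moments. For unbounded laws the endpoint $k+1$ is excluded. The same features give a uniform bound on the cube.
\item \emph{A rate for the Darcy operator.} The smoothness assumption holds under either of two standard summability conditions on $\log\kappa$, and the modeling error is then $O(q^{-s})$ (Corollary~\ref{cor:darcy}). This covers lognormal permeabilities, which are used in the experiments of~\cite{lee} but violate the boundedness assumption of its analysis.
\item \emph{Optimality.} For explicit Darcy problems, no shallow $\mathrm{ReLU}^k$ branch, fixed or trained, has a larger exponent (Theorem~\ref{thm:lower}). For standardized Gaussian codes, no rotation-invariant condition on the branch parameters guarantees any algebraic rate (Proposition~\ref{prop:iso}).
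\end{itemize}

Several of our tools are borrowed. We use the ANOVA decomposition~\cite{es}, a division of the budget among groups of variables as in~\cite{ksww}, and the product and order dependent weights of~\cite{kss}. As in~\cite{sx}, plane waves are replaced by ridge splines. The obstacle to combining these tools is that the network errors of different ANOVA terms are not orthogonal, and adding their norms loses $\frac12$ in the exponent. We recover enough orthogonality from reflection symmetry. Errors with different parities are orthogonal, while errors with the same parity differ only through even components, which are of second order and can be summed.

Section~\ref{sec:net} defines the features, Section~\ref{sec:analysis} proves the upper bounds, and Section~\ref{sec:lower} proves the lower bounds.

We write $\sigma_k(y)=\max(y,0)^k$ for an integer $k\ge1$, and $|y|_1=\sum_j|y_j|$. The letter $H$ denotes a real separable Hilbert space with norm $\|\cdot\|$, and $\|X\|_{L^2(H)}^2=\E\|X\|^2$. For a finitely supported multi-index $\mu$, we set $|\mu|=\sum_j\mu_j$, $\mu!=\prod_j\mu_j!$, and $b^\mu=\prod_jb_j^{\mu_j}$. A finite set is identified with its indicator multi-index. Constants $c,C>0$ may change from line to line. They never depend on $q$, on the numbers of neurons, or on the sets of variables under consideration.

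\section{Deterministic operator networks with weighted features}\label{sec:net}

This section describes the inputs, constructs the branch features, and reduces the error analysis to a statement about the branch.

\subsection{Operator learning with random inputs}
Let $\mathcal G$ be an operator with values in $H^t(\Omega)$, where $\Omega\subset\R^d$ is a bounded Lipschitz domain. Its input $u$ is described by a sequence $(Z_j)_{j\ge1}$, and the encoder returns the code $Z=(Z_1,\dots,Z_q)$.

\begin{assumption}[Inputs]\label{ass:law}
The $Z_j$ are independent real random variables, $Z_j$ and $-Z_j$ have the same law, and $\sup_j\E e^{\lambda|Z_j|}<\infty$ for every $\lambda>0$.
\end{assumption}

This assumption is in force throughout. We call the inputs \emph{bounded} if $|Z_j|\le1$ for all $j$. The main example is the pressure $\mathcal G(u)=p(\kappa)$ determined by
\begin{equation}\label{eq:darcy}
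-\nabla\cdot(\kappa\nabla p)=f\ \text{ in }\Omega,\qquad p=p_D\ \text{ on }\Gamma_D,\qquad-\kappa\nabla p\cdot\mathbf n=j_N\ \text{ on }\Gamma_N.
\end{equation}
Here $\partial\Omega=\Gamma_D\cup\Gamma_N$, $|\Gamma_D|>0$, and the data $f\in L^2(\Omega)$, $p_D\in H^1(\Omega)$, and $j_N\in L^2(\Gamma_N)$ are fixed. Given $\psi_j\in L^\infty(\Omega)$, the permeability, its reconstruction from a code $z\in\R^q$, and the target of the network are
\begin{equation}\label{eq:kappa}
\kappa=\exp\Big(\psi_0+\sum_{j\ge1}Z_j\psi_j\Big),\qquad\kappa_z=\exp\Big(\psi_0+\sum_{j=1}^qz_j\psi_j\Big),\qquad g(z)=p(\kappa_z).
\end{equation}

\subsection{The branch features}
Fix a positive \emph{design sequence} $b=(b_j)_{j\ge1}$ with $\sum_jb_j\le\frac1{10}$. Our standard choice is
\begin{equation}\label{eq:standard}
b_j=\frac1{40\,j\log^2(j+1)}.
\end{equation}
Put $w_\mu:=|\mu|!\,b^\mu$. The multinomial theorem gives $\sum_{|\mu|=n}w_\mu/\mu!\le10^{-n}$. Hence, with $S$ ranging over the finite subsets of $\mathbb N$,
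\begin{equation}\label{eq:weights}
w_\mu\le\mu!,\qquad w_S\le1,\qquad\sum_S5^{|S|}w_S\le2.
\end{equation}

We first choose the biases. For an integer $m\ge1$, let $c_i=i/(m-i)$ for $0\le i\le m-1$. Let $\mathcal K_m$ consist of the integers $-k,\dots,k$ and the points
\[
\pm\Big(c_i+\frac lk(c_{i+1}-c_i)\Big),\qquad0\le i\le m-2,\quad0\le l\le k.
\]
For real $m>0$, let $\mathcal K_m:=\mathcal K_{\lfloor m\rfloor}$, where $\mathcal K_0:=\emptyset$. Then $|\mathcal K_m|\le3km$.

We next choose the directions. For a finite set $S$, $\xi\in\mathbb Z^S$, and $\tau\in\{1,2,4,\dots\}^S$, let
\[
D(\xi):=\prod_{j\in S}(1+|\xi_j|),\qquad V(\tau):=\prod_{j\in S}\tau_j,\qquad v_{\xi,\tau}(z):=\frac1{D(\xi)}\sum_{j\in S}\frac{\xi_jz_j}{\tau_j}.
\]
The \emph{block} with variables $S$ and budget $m>0$ is
\[
\mathcal B(S,m):=\spn\big\{\sigma_k(v_{\xi,\tau}(z)-c):\ \xi,\tau\text{ as above},\ c\in\mathcal K_{m/(D(\xi)^2V(\tau))}\big\}.
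\]
It is invariant under each reflection $z_j\mapsto-z_j$. Since
\begin{equation}\label{eq:sums}
\sum_\xi D(\xi)^{-2}=\Big(\frac{\pi^2}3-1\Big)^{|S|},\qquad\sum_\tau V(\tau)^{-1}=2^{|S|},
\end{equation}
the block has at most $3km\,5^{|S|}$ neurons. We define the branch space by
\begin{equation}\label{eq:BM}
\mathcal B_M:=\sum_{S\subset\{1,\dots,q\}}\mathcal B\Big(S,\frac{Mw_S}{6k}\Big).
\end{equation}
By~\eqref{eq:weights}, it is spanned by at most $M$ neurons $B_i$, which depend only on $k$, $b$, $q$, and $M$. Their parameters can be normalized to lie on $\mathbb S^q$, because $\sigma_k$ is homogeneous.

\subsection{Error decomposition}
We keep the trunk of~\cite{lee}, namely $T_j(x)=\sigma_{k_\tr}(\theta_j\cdot(x,1))$ with $N$ quasi-uniform points $\theta_j\in\mathbb S^d$. The DetONet with readout $W$ is
\[
F_{M,N}[W](z,x)=\sum_{i,j}W_{ji}\,T_j(x)B_i(z).
\]
Let $P_\tr$ be the $H^t(\Omega)$-orthogonal projection onto $\spn\{T_j\}$. By~\cite[Lemma~3.1]{lee}, which builds on~\cite{lmx},
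\begin{equation}\label{eq:trunk}
\|v-P_\tr v\|_{H^t}\le CN^{-(r-t)/d}\|v\|_{H^r},\qquad0\le t\le\min\{k_\tr,r\},\quad0<r\le\frac{d+2k_\tr+1}2.
\end{equation}
If $F\in\mathcal B_M\otimes H^t(\Omega)$, then $P_\tr F$ is a DetONet. For any target $g:\R^q\to H^t(\Omega)$, we have
\begin{equation}\label{eq:split}
\mathcal G(u)-P_\tr F(Z)=(\mathrm{id}-P_\tr)\mathcal G(u)+P_\tr\big(\mathcal G(u)-g(Z)\big)+P_\tr(g-F)(Z).
\end{equation}
The first term is covered by~\eqref{eq:trunk}. Since $P_\tr$ is a contraction, it remains to estimate the network error $g-F$ and the modeling error $\mathcal G(u)-g(Z)$.

\section{Error analysis}\label{sec:analysis}

We bound the network error for a general Hilbert-valued target. We then check the hypothesis for Darcy flow and estimate its modeling error.

\subsection{Network error}
Fix $s>0$ and put $\nu:=\max\{3k+6,\lceil2+1/(2s)\rceil\}$. Only derivatives of order at most $\nu$ in each variable will be estimated.

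\begin{assumption}[Weighted mixed smoothness]\label{ass:g}
The map $g:\R^q\to H$ is smooth. There are a positive sequence $\beta$ with $\beta_j/b_j\to0$, a number $L\ge0$, and a function $G:\R^q\to(0,\infty)$ such that, for all $z,z'\in\R^q$,
\[
\sum_{\mu\in\{0,\dots,\nu\}^q}\frac{\|\partial^\mu g(z)\|^2}{(|\mu|!\,\beta^\mu)^{2s}}\le G(z)^2,\qquad G(z)\le e^{L|z-z'|_1}G(z').
\]
\end{assumption}

Every positive summable $\beta$ is allowed by some design sequence: take $b_j$ proportional to $\beta_j(\sum_{i\ge j}\beta_i)^{-1/2}$. The condition $\beta_j/b_j\to0$ absorbs factors that are exponential in $|\mu|$. Indeed, for every $K\ge1$,
\begin{equation}\label{eq:absorb}
\sum_{\mu\in\{0,\dots,\nu\}^q}K^{|\mu|}w_\mu^{-2s}\|\partial^\mu g(z)\|^2\le C_K\,G(z)^2,
\end{equation}
where $C_K=\prod_{j\ge1}\max\{1,K(\beta_j/b_j)^{2s}\}^\nu<\infty$.

We begin with approximation in one variable.

\begin{lemma}[Plane waves]\label{lem:wave}
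For $\omega\ge1$ and $m>0$, there is a complex linear combination $\varphi_m$ of the functions $\sigma_k(\pm v-c)$, $c\in\mathcal K_m$, such that
\[
|e^{i\omega v}-\varphi_m(v)|\le C(\omega/m)^{k+1}e^{|v|},\qquad v\in\R,
\]
where $C$ depends only on $k$.
\end{lemma}

\begin{proof}
For $m<1$, take $\varphi_m=0$. Otherwise we may assume that $m$ is an integer. For $\varphi(v)=e^{i\omega v}$, Taylor's formula reads
\[
\varphi(v)=\varphi_0(v)+\frac1{k!}\int_0^\infty\varphi^{(k+1)}(c)\,\sigma_k(v-c)\,dc+\frac{(-1)^{k+1}}{k!}\int_0^\infty\varphi^{(k+1)}(-c)\,\sigma_k(-v-c)\,dc,
\]
where $\varphi_0$ is a polynomial of degree at most $k$. It is a combination of the functions $(v-c)^k=\sigma_k(v-c)+(-1)^k\sigma_k(-v+c)$ with $c=0,\dots,k$, so it is represented exactly.

In the first integral, discard the range $c>c_{m-1}=m-1$. On each interval $[c_i,c_{i+1}]$, replace $c\mapsto\sigma_k(v-c)$ by its Lagrange interpolant at $k+1$ equispaced nodes. The result is a combination of the functions $\sigma_k(v-c)$, $c\in\mathcal K_m$. Interpolation is exact unless $c_i<v<c_{i+1}$. On that one interval it contributes an error of at most $C\omega^{k+1}(c_{i+1}-c_i)^{k+1}$, and
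\[
c_{i+1}-c_i=\frac m{(m-i)(m-i-1)}\le\frac{2(1+c_i)^2}m\le\frac{2(1+|v|)^2}m.
\]
The discarded range contributes only if $1+v>m$. Its contribution is then at most $\omega^{k+1}(1+v)^{k+1}\le(\omega/m)^{k+1}(1+v)^{2k+2}$. The second integral is treated in the same way, and $(1+|v|)^{2k+2}\le Ce^{|v|}$.
\end{proof}

Put $\ell:=2L+1$. For $\phi:\R^S\to H$ with continuous mixed derivatives of order at most $\nu-1$ in each variable, let
\[
\|\phi\|_*:=\max_{\mu\in\{0,\dots,\nu-1\}^S}\ \sup_{y\in\R^S}e^{-\ell|y|_1}\|\partial^\mu\phi(y)\|.
\]
In the next lemma, it is essential that the constant grows only exponentially in $|S|$.

\begin{lemma}[Approximation by one block]\label{lem:block}
Let $n=|S|$, $m>0$, and $0<\gamma<k+1$. If $\|\phi\|_*<\infty$, there is $\Phi\in\mathcal B(S,m)\otimes H$ such that
\begin{equation}\label{eq:block}
\|\phi(y)-\Phi(y)\|\le C^{n+1}m^{-\gamma}e^{C|y|_1}\|\phi\|_*,\qquad y\in\R^S,
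\end{equation}
where $C$ depends only on $k$, $\nu$, $\ell$, and $\gamma$. For $\gamma=k+1$, the same holds with $y$ restricted to $[-1,1]^S$. If $\phi$ is odd or even in each variable, then $\Phi$ can be chosen with the same parities.
\end{lemma}

\begin{proof}
Normalize $\|\phi\|_*=1$. For $m<1$ we take $\Phi=0$, so assume $m\ge1$.

We first split $\phi$ into periodic functions. Fix $\chi\in C_c^\infty((-2,2))$ with $\chi=1$ on $[-1,1]$. For a function $\varphi$ of one variable and $\tau\in\{1,2,4,\dots\}$, let $\Pi_\tau\varphi$ be the $4\tau$-periodic function that equals $\chi(y/\tau)\varphi(y)$ on $[-2\tau,2\tau]$. Set $\Delta_1=\Pi_1$ and $\Delta_\tau=\Pi_\tau-\Pi_{\tau/2}$ for $\tau\ge2$. Since $\Pi_\tau\varphi=\varphi$ on $[-\tau,\tau]$, we have $\varphi=\sum_\tau\Delta_\tau\varphi$, and $\Delta_\tau\varphi$ vanishes on $[-\tau/2,\tau/2]$ for $\tau\ge2$.

For $\tau\in\{1,2,4,\dots\}^S$, let $\phi_\tau:=(\bigotimes_j\Delta_{\tau_j})\phi$ and $h(\tau):=\sum_j(\tau_j-1)$. Then $\phi=\sum_\tau\phi_\tau$, and $\phi_\tau(y)=0$ unless $h(\tau)\le2|y|_1$. On $[-1,1]^S$, only the term with $h(\tau)=0$ survives. The Leibniz rule gives
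\begin{equation}\label{eq:per}
\sup_y\|\partial^\mu\phi_\tau(y)\|\le C^ne^{2\ell h(\tau)},\qquad\mu\in\{0,\dots,\nu-1\}^S.
\end{equation}
Also $V(\tau)\le e^{h(\tau)}$, so that $\sum_\tau e^{-h(\tau)}\le2^n$ by~\eqref{eq:sums}.

The function $\phi_\tau$ has period $4\tau_j$ in $y_j$. Integrating by parts $\nu-1$ times in each variable with $\xi_j\ne0$, we obtain the absolutely convergent Fourier series
\[
\phi_\tau(y)=\sum_{\xi\in\mathbb Z^S}a_{\xi,\tau}\exp\Big(\frac{i\pi}2D(\xi)\,v_{\xi,\tau}(y)\Big),\qquad\|a_{\xi,\tau}\|\le C^ne^{2\ell h(\tau)}\Big(\frac{V(\tau)}{D(\xi)}\Big)^{\nu-1}.
\]
Apply Lemma~\ref{lem:wave} to each exponential, with $\omega=\pi D(\xi)/2$ and budget $m/(D(\xi)^2V(\tau))$, and take the real part of the sum. Since $-v_{\xi,\tau}=v_{-\xi,\tau}$, the result $\Phi_\tau$ lies in $\mathcal B(S,m)\otimes H$. We have $|v_{\xi,\tau}(y)|\le|y|_1$ and $3(k+1)-(\nu-1)\le-2$. Summing over $\xi$ by~\eqref{eq:sums} therefore gives
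\[
\|\phi_\tau(y)-\Phi_\tau(y)\|\le C^{n+1}e^{(A-1)h(\tau)}m^{-(k+1)}e^{|y|_1},\qquad A:=2\ell+\nu+k+1.
\]

For $R\ge0$, let $\Phi:=\sum_{h(\tau)\le R}\Phi_\tau$. The omitted terms that do not vanish at $y$ satisfy $R<h(\tau)\le2|y|_1$. Bounding them by~\eqref{eq:per}, we find, for every $\vartheta>0$,
\[
\|\phi(y)-\Phi(y)\|\le C^{n+1}\Big(e^{AR}m^{-(k+1)}e^{|y|_1}+e^{-\vartheta R}e^{2(2\ell+\vartheta+1)|y|_1}\Big).
\]
The choices $R=A^{-1}(k+1-\gamma)\log m$ and $\vartheta=A\gamma/(k+1-\gamma)$ prove~\eqref{eq:block}. On $[-1,1]^S$ the omitted terms vanish, and $R=0$ gives the case $\gamma=k+1$.

Finally, suppose that $\phi$ is odd in the variables of $I\subset S$ and even in the others. Replace $\Phi(y)$ by $2^{-n}\sum_{\epsilon\in\{\pm1\}^S}\epsilon^I\Phi((\epsilon_jy_j)_j)$. The block and the right-hand side of~\eqref{eq:block} are invariant under reflections, so the new function has all the required properties.
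\end{proof}

We now decompose $g$. Let $\mathsf M_j$ integrate the variable $z_j$ against the law of $Z_j$, let $\mathsf O_j$ take the odd part in $z_j$, and let $\mathsf E_j:=\mathrm{id}-\mathsf M_j-\mathsf O_j$. By Assumption~\ref{ass:law}, these are three mutually orthogonal projections in the $L^2$ space of the law of $Z$. Projections in different variables commute. For disjoint $I,J\subset\{1,\dots,q\}$, define
\[
g_{I,J}:=\prod_{j\in I}\mathsf O_j\prod_{j\in J}\mathsf E_j\prod_{j\notin I\cup J}\mathsf M_j\ g,\qquad\lambda_{I,J}:=w_Iw_J^2\le1.
\]
Then $g=\sum_{I,J}g_{I,J}$ pointwise, and the terms are orthogonal. The component $g_{I,J}$ depends only on the variables in $I\cup J$. It is odd in those of $I$ and even in those of $J$. The next lemma shows that the even variables carry their weight twice.

\begin{lemma}[Size of the components]\label{lem:comp}
Under Assumption~\ref{ass:g}, for every $K\ge1$,
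\[
\sum_{I,J}K^{|I|+|J|}\lambda_{I,J}^{-2s}\,\|g_{I,J}\|_*^2\le C\,\E G(Z)^2,
\]
where $C$ depends only on $K$, $k$, $s$, $b$, $\beta$, $L$, and the moment bounds in Assumption~\ref{ass:law}.
\end{lemma}

\begin{proof}
The derivatives of $g$ used below are $O(e^{L|z|_1})$, which justifies differentiation under expectations. Let $Y_1,\dots,Y_q$ be independent of each other and of $Z$, with density $\frac\ell2e^{-\ell|y|}$.

Consider first a function $\varphi$ of the variable $z_j$ whose derivatives up to order $\nu$ have this growth. Let $\tilde\varphi=\mathsf O_j\varphi$ and $l_0=1$, or $\tilde\varphi=\mathsf E_j\varphi$ and $l_0=2$. We claim that, for $0\le i\le\nu-1$,
\begin{equation}\label{eq:oneD}
N_i:=\sup_ye^{-\ell|y|}\|\tilde\varphi^{(i)}(y)\|\le C\Big(\sum_{l=l_0}^{\nu-1}\E\|\varphi^{(l)}(Z_j)\|+\E\|\varphi^{(\nu)}(Y_j)\|\Big).
\end{equation}
We use the identity
\[
\tilde\varphi^{(i)}(y)=\E\tilde\varphi^{(i)}(Z_j)+\E\int_{Z_j}^y\tilde\varphi^{(i+1)}(y')\,dy'.
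\]
For $i\le\nu-2$, the last term has norm at most $N_{i+1}(e^{\ell|y|}+\E e^{\ell|Z_j|})$. For $i=\nu-1$, it has norm at most $Ce^{\ell|y|}\,\E e^{\ell|Z_j|}\,\E\|\tilde\varphi^{(\nu)}(Y_j)\|$, because $|y'|\le|y|+|Z_j|$. Downward induction on $i$ gives
\[
N_i\le C\Big(\sum_{l=0}^{\nu-1}\|\E\tilde\varphi^{(l)}(Z_j)\|+\E\|\tilde\varphi^{(\nu)}(Y_j)\|\Big).
\]
The term $l=0$ vanishes. If $\tilde\varphi=\mathsf E_j\varphi$, then $\tilde\varphi'$ is odd, and the term $l=1$ vanishes too. For $l\ge1$, $\tilde\varphi^{(l)}$ is the odd or the even part of $\varphi^{(l)}$. The symmetry of $Z_j$ and $Y_j$ now yields~\eqref{eq:oneD}.

Fix $I,J$, and let $n=|I|+|J|$. Let $\mathcal I(I,J)$ be the set of $\mu\in\{0,\dots,\nu\}^q$ with support $I\cup J$ and $\mu_j\ge2$ on $J$. It has at most $\nu^n$ elements. Put $Q(\mu):=\{j:\mu_j=\nu\}$, and let $Z^Q$ be the vector $Z$ with $Z_j$ replaced by $Y_j$ for $j\in Q$. Apply~\eqref{eq:oneD} successively in each variable of $I\cup J$, and then the Jensen and Cauchy--Schwarz inequalities. This gives
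\begin{equation}\label{eq:tensor}
\|g_{I,J}\|_*^2\le C^n\sum_{\mu\in\mathcal I(I,J)}\E\|\partial^\mu g(Z^{Q(\mu)})\|^2.
\end{equation}

Each $\mu\in\mathcal I(I,J)$ is a sum of $\nu+2$ multi-indices: one copy of $I$, two copies of $J$, $\nu-2$ copies of $Q(\mu)$, and a remainder $0\le\eta\le\mu$. The corresponding multinomial coefficient is at most $(\nu+2)^{\nu n}$, and $w_\eta\le\eta!\le(\nu!)^n$. Hence $w_\mu\le C^n\lambda_{I,J}w_{Q(\mu)}^{\nu-2}$. Since $2s(\nu-2)\ge1$ and $w_{Q(\mu)}\le1$, it follows that
\begin{equation}\label{eq:compare}
\lambda_{I,J}^{-2s}\le C^nw_{Q(\mu)}\,w_\mu^{-2s}.
\end{equation}

The growth condition on $G$ gives
\[
G(Z^Q)^2\prod_{j\in Q}e^{-2L|Z_j|}\le G(Z)^2\prod_{j\in Q}e^{2L|Y_j|}.
\]
On each side the factors are independent. Moreover, $\E e^{2L|Y_j|}=\ell$ and $(\E e^{-2L|Z_j|})^{-1}\le\E e^{2L|Z_j|}$. Thus $\E G(Z^Q)^2\le C_1^{|Q|}\E G(Z)^2$ for some $C_1\ge1$.

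A multi-index $\mu$ with $n$ nonzero entries belongs to at most $2^n$ sets $\mathcal I(I,J)$, and $|Q(\mu)|\le n\le|\mu|$. By~\eqref{eq:tensor} and~\eqref{eq:compare}, the sum in the lemma is therefore at most
\[
\sum_Qw_Q\,C_1^{-|Q|}\ \E\sum_{\mu:\,Q(\mu)=Q}(CC_1K)^{|\mu|}w_\mu^{-2s}\|\partial^\mu g(Z^Q)\|^2.
\]
By~\eqref{eq:absorb}, this is at most $C\sum_Qw_Q\,\E G(Z)^2$, and $\sum_Qw_Q\le2$.
\end{proof}

We call $\alpha$ an \emph{admissible exponent} if $0<\alpha\le\min\{s,k+1\}$ and, unless the inputs are bounded, $\alpha<k+1$.

\begin{theorem}[Dimension-independent branch rate]\label{thm:rate}
Let Assumptions~\ref{ass:law} and~\ref{ass:g} hold, and let $\alpha$ be admissible. Then, for all $q,M\ge1$,
\begin{equation}\label{eq:rate}
\inf_{F\in\mathcal B_M\otimes H}\|g(Z)-F(Z)\|_{L^2(H)}\le CM^{-\alpha}\big(\E G(Z)^2\big)^{1/2}.
\end{equation}
If $s>\frac12$, then also
\begin{equation}\label{eq:sup}
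\inf_{F\in\mathcal B_M\otimes H}\ \sup_{z\in[-1,1]^q}\|g(z)-F(z)\|\le CM^{-\min\{s-\frac12,\,k+1\}}\,G(0).
\end{equation}
The constants depend only on $k$, $s$, $\alpha$, $b$, $\beta$, $L$, and the moment bounds in Assumption~\ref{ass:law}.
\end{theorem}

\begin{proof}
Let $m=M/(6k)$ and $\gamma=\max\{\alpha,1\}$. Then $\gamma=k+1$ can occur only for bounded inputs. Call $(I,J)$ \emph{active} if $m\lambda_{I,J}\ge1$. For an active pair, let $F_{I,J}\in\mathcal B(I\cup J,mw_{I\cup J})\otimes H$ be the approximant of $g_{I,J}$ from Lemma~\ref{lem:block}, with the parities of $g_{I,J}$. The sum $F$ of these approximants lies in $\mathcal B_M\otimes H$.

By independence, $\E\exp(2C\sum_{j\in S}|Z_j|)$ grows at most exponentially in $|S|$. Hence, if $C_0$ is large enough and
\[
X_{I,J}:=C_0^{|I|+|J|+1}\lambda_{I,J}^{-s}\|g_{I,J}\|_*,
\]
we have
\begin{equation}\label{eq:two}
\|g_{I,J}\|_{L^2(H)}\le\lambda_{I,J}^sX_{I,J},\qquad\|g_{I,J}-F_{I,J}\|_{L^2(H)}\le(mw_{I\cup J})^{-\gamma}\lambda_{I,J}^sX_{I,J}.
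\end{equation}
Lemma~\ref{lem:comp} gives $\sum_{I,J}X_{I,J}^2\le C\,\E G(Z)^2$.

For an inactive pair, $\lambda_{I,J}^s\le\lambda_{I,J}^\alpha\le m^{-\alpha}$. The components are orthogonal, so
\[
\Big\|\sum_{(I,J)\text{ inactive}}g_{I,J}\Big\|_{L^2(H)}^2\le m^{-2\alpha}\sum_{I,J}X_{I,J}^2.
\]
For an active pair, we use $w_{I\cup J}\ge w_Iw_J=\lambda_{I,J}/w_J$ to obtain
\begin{equation}\label{eq:gain}
\|g_{I,J}-F_{I,J}\|_{L^2(H)}\le w_J^\gamma(m\lambda_{I,J})^{-\alpha}\lambda_{I,J}^sX_{I,J}\le m^{-\alpha}w_JX_{I,J}.
\end{equation}
Let $e_I$ be the sum of $g_{I,J}-F_{I,J}$ over all $J$ for which $(I,J)$ is active. It is odd in the variables of $I$ and even in all others. If $j$ belongs to exactly one of $I$ and $I'$, then $(e_I,e_{I'})_H$ is odd in $z_j$ and has mean zero. Thus the $e_I$ are orthogonal, and~\eqref{eq:gain} gives
\[
\Big\|\sum_Ie_I\Big\|_{L^2(H)}^2\le m^{-2\alpha}\sum_I\Big(\sum_Jw_JX_{I,J}\Big)^2\le m^{-2\alpha}\Big(\sum_Jw_J^2\Big)\sum_{I,J}X_{I,J}^2.
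\]
Since $\sum_Jw_J^2\le2$, this proves~\eqref{eq:rate}.

For~\eqref{eq:sup}, carry out the construction with $\gamma=k+1$ and $Z=0$, which satisfies Assumption~\ref{ass:law}. Then $\sum X_{I,J}^2\le CG(0)^2$, and~\eqref{eq:two} holds in the supremum norm on the cube. Put $\alpha'=\min\{s-\frac12,k+1\}$. Whether or not it is active, the pair $(I,J)$ contributes an error of at most
\[
(m\lambda_{I,J})^{-\alpha'}\lambda_{I,J}^sX_{I,J}\le m^{-\alpha'}\lambda_{I,J}^{1/2}X_{I,J}.
\]
The Cauchy--Schwarz inequality and $\sum_{I,J}\lambda_{I,J}\le4$ give~\eqref{eq:sup}.
\end{proof}

Assumption~\ref{ass:g} asks for more regularity than the isotropic Sobolev norm in~\eqref{eq:old}. As we show next, Darcy flow has this regularity, with bounds that do not depend on $q$.

\subsection{Modeling error and Darcy flow}
Let $\beta$ be positive and nonincreasing with $\beta_j/b_j\to0$. We impose one of the following conditions on~\eqref{eq:kappa}:
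\begin{align}
&s>0\quad\text{and}\quad\sum_{j\ge1}\beta_j^{-s}|\psi_j(x)|\le1\quad\text{for almost every }x\in\Omega;\tag{D1}\label{D1}\\
&s\ge\tfrac12\quad\text{and}\quad\|\psi_j\|_{L^\infty(\Omega)}\le\beta_j^{s+1/2}\quad\text{for all }j\ge1.\tag{D2}\label{D2}
\end{align}
Neither is a smallness condition, since $\beta$ may be multiplied by a constant. Condition~\eqref{D1} is that of~\cite{bcdm} and suits localized bases. Condition~\eqref{D2} is the $\ell^{2/(2s+1)}$ summability of the amplitudes, as in~\cite{cds}.

\begin{lemma}[Regularity and modeling error]\label{lem:darcy}
Assume~\eqref{D1} or~\eqref{D2}. Then $g(z)=p(\kappa_z)$ satisfies Assumption~\ref{ass:g} with $H=H^1(\Omega)$ and with a fixed multiple of $\beta$ in place of $\beta$. The quantities $L$, $G(0)$, and $\E G(Z)^2$ are bounded independently of $q$. Moreover,
\begin{equation}\label{eq:model}
\|p(\kappa)-g(Z)\|_{L^2(H^1)}\le Cq^{-s}.
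\end{equation}
For every sequence with $|Z_j|\le1$, we have $\|p(\kappa)-g(Z)\|_{H^1}\le Cq^{1/2-s}$.
\end{lemma}

The proof uses the complex-variable arguments of~\cite{cds,dnsz} and is deferred to Appendix~\ref{app}.

\begin{corollary}[Rate for the Darcy operator]\label{cor:darcy}
Assume~\eqref{D1} or~\eqref{D2}. Let $t\in\{0,1\}$ and $r$ be as in~\eqref{eq:trunk}, and let $\alpha$ be admissible. Then, for all $q$, $M$, and $N$,
\begin{equation}\label{eq:total}
\min_W\|p(\kappa)-F_{M,N}[W](Z,\cdot)\|_{L^2(H^t)}\le C\Big(q^{-s}+M^{-\alpha}+N^{-(r-t)/d}\|p(\kappa)\|_{L^2(H^r)}\Big).
\end{equation}
If $s>\frac12$, there is also a readout $W$ such that, for every sequence with $|Z_j|\le1$,
\[
\|p(\kappa)-F_{M,N}[W](Z,\cdot)\|_{H^t}\le C\Big(q^{\frac12-s}+M^{-\min\{s-\frac12,\,k+1\}}+N^{-(r-t)/d}\|p(\kappa)\|_{H^r}\Big).
\]
\end{corollary}

\begin{proof}
Bound the three terms of~\eqref{eq:split} by~\eqref{eq:trunk}, Lemma~\ref{lem:darcy}, and Theorem~\ref{thm:rate}, respectively.
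\end{proof}

In~\eqref{eq:total}, enlarging the code costs nothing in the branch term, and for $q\ge M$ the modeling error is absorbed by it. The decay rate of the input need not be known. For instance, if $\|\psi_j\|_{L^\infty}\le Cj^{-a}$ for some $a>1$, then~\eqref{D2} holds with the standard design~\eqref{eq:standard} for every $s\in[\frac12,a-\frac12)$. The same features therefore give every exponent below $\min\{a-\frac12,k+1\}$, for uniform and Gaussian inputs alike.

\begin{remark}[Computing the readout]
Dolbeault and Cohen~\cite{dc} proved the following, with universal constants. For any space $V$ of dimension at most $M$ in $L^2$ of a probability measure, there is a random set of at most $CM$ points whose weighted least-squares fit $\tilde v\in V$ satisfies $\E\|v-\tilde v\|_{L^2}^2\le C\dist(v,V)^2$ for every $v$. The sampling does not depend on $v$ and the fit is linear, so Parseval's identity extends this to $H$-valued functions. Taking $V=\mathcal B_M$ and then applying $P_\tr$, one attains~\eqref{eq:total} in expectation from $O(M)$ exact Darcy solutions. The sampling distribution does depend on the input law.
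\end{remark}

\section{Lower bounds}\label{sec:lower}

We now show that the exponents of $q$ and $M$ in~\eqref{eq:total} are optimal for $t=1$, and that quasi-uniformity cannot take the place of the weighted design.

\subsection{Optimality of the exponent}
Let $\Omega=(0,1)^d$ and $f=0$. Impose $p=0$ on $\{x_1=0\}$, $\kappa\partial_1p=1$ on $\{x_1=1\}$, and no flux on the other faces. Let the $Z_j$ be all uniform on $[-1,1]$ or all standard Gaussian. Take the design~\eqref{eq:standard}, $\beta_j=1/(j\log^3(j+1))$, $\psi_0=0$, and $\psi_j=a_j\chi_j(x_1)$, with one of the following choices.
\begin{itemize}
\item The $\chi_j$ are the nonconstant Haar functions, with values in $\{0,\pm1\}$ and in their usual order, and $a_j=c_0\beta_j^s/\log^2(j+1)$. Almost every point lies in one support on each dyadic level, so~\eqref{D1} holds for small $c_0>0$.
\item The $\chi_j$ are the nonconstant Walsh functions, $s\ge\frac12$, and $a_j=\beta_j^{s+1/2}$. Then~\eqref{D2} holds.
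\end{itemize}
In both cases the $\psi_j$ are orthogonal in $L^2(\Omega)$, $|\psi_1|=a_1$, and
\begin{equation}\label{eq:example}
\partial_1p=\kappa^{-1},\qquad\|\psi_j\|_{L^2(\Omega)}\ge c\,j^{-s-1/2}\log^{-3s-2}(j+1).
\end{equation}
We allow arbitrary trunk functions $h_i\in H^1(\Omega)$, and set
\[
F=\sum_{i=1}^MB_i(Z)\,h_i,\qquad\mathcal E(F):=\|p(\kappa)-F\|_{L^2(H^1)}.
\]

\begin{theorem}[Lower bounds for trained networks]\label{thm:lower}
For these problems, there is $c>0$ such that the following hold for all $q,M\ge1$.
\begin{itemize}
\item[\rm(a)] For arbitrary square-integrable branch functions $B_i$ and $n=\min\{q,M\}$,
\[
\mathcal E(F)\ge c\,n^{-s}\log^{-3s-2}(n+1).
\]
\item[\rm(b)] If $B_i(z)=\sigma_k(\theta_i\cdot(z,1))$ with arbitrary $\theta_i\in\R^{q+1}$, then $\mathcal E(F)\ge cM^{-(k+1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), let $\Lambda(y)=\log\E e^{yZ_1}$. Its derivative is odd and satisfies $\Lambda'(y)\ge cy$ for $0\le y\le\sup_ja_j$. Put $\varrho(x)=\E\kappa(x)^{-1}\ge1$. By independence, and because $\chi_j\in\{0,\pm1\}$,
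\[
\E[Z_j\partial_1p]=-\varrho\,\Lambda'(\psi_j)=-\varrho\,\Lambda'(a_j)\chi_j.
\]
The functions $\varrho^{-1}\E[Z_j\partial_1F]$ belong to $\mathcal Y:=\spn\{\varrho^{-1}\partial_1h_i\}$, and they vanish for $j>q$. Bessel's inequality for the orthogonal family $(Z_j)$ gives
\[
\mathcal E(F)^2\ge c\sum_{j\ge1}\dist(\psi_j,\mathcal Y)^2,\qquad\mathcal E(F)^2\ge c\sum_{j>q}\|\psi_j\|_{L^2(\Omega)}^2.
\]
Since $\dim\mathcal Y\le M$, the squared distances of $2M$ orthonormal vectors from $\mathcal Y$ sum to at least $M$. Using the first bound if $n=M$ and the second if $n=q$, we obtain $\mathcal E(F)^2\ge cn\min_{j\le2n}\|\psi_j\|_{L^2(\Omega)}^2$. Now (a) follows from~\eqref{eq:example}.

For (b), fix $x$ and $(Z_j)_{j\ge2}$, and let $y=Z_1$ vary in $[-1,1]$. Then $\partial_1F$ is a piecewise polynomial of degree at most $k$ with at most $M$ breakpoints. On the other hand, $\partial_1p=Ae^{-\psi_1(x)y}$, where $A=\exp(-\sum_{j\ge2}Z_j\psi_j(x))$.

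Divide $[-1,1]$ into $2M$ equal intervals. At least $M$ of them have no interior breakpoint. On such an interval, take the difference of order $k+1$ with step $\delta=1/((k+2)M)$, based at any point of the first subinterval of length $\delta$. It annihilates $\partial_1F$, and its value on $\partial_1p$ has modulus at least $cA\delta^{k+1}$. Squaring and integrating over the base point shows that the squared error on the interval is at least $cA^2M^{-2k-3}$. We sum over the intervals and integrate over the remaining variables. The density of $Z_1$ is bounded below on $[-1,1]$ and $\E A^2\ge1$, which proves (b).
\end{proof}

\subsection{Quasi-uniform branch parameters}
Replacing the neurons $B_i(z)$ by $B_i(Oz)$, with $O$ orthogonal, applies an isometry to their parameters on $\mathbb S^q$. It therefore preserves quasi-uniformity and its constants. The next result shows that this property alone yields no algebraic rate for the code $Z$, however $q$ is chosen. Its proof adapts the dimension argument known for isotropic random features~\cite{gmmm,ys}.

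\begin{proposition}[Rotated features]\label{prop:iso}
Consider either problem above with Gaussian inputs. For every $\varepsilon>0$, there is $c>0$ with the following property. For all $q,M\ge1$ and all square-integrable $B_1,\dots,B_M$, there is an orthogonal matrix $O$ such that every $F=\sum_iB_i(OZ)h_i$ satisfies $\mathcal E(F)\ge cM^{-\varepsilon}$.
\end{proposition}

\begin{proof}
Fix an integer $l\ge(s+1)/\varepsilon$. If $q\le2l(4M)^{1/l}$, then Theorem~\ref{thm:lower}(a) gives $\mathcal E(F)\ge cq^{-s-1}\ge cM^{-\varepsilon}$. We may thus assume that $M(2l/q)^l\le\frac14$.

For a unit vector $\omega$, let $u_\omega(z)=\mathrm{He}_l(\omega\cdot z)/\sqrt{l!}$, where $\mathrm{He}_l$ is the monic Hermite polynomial. In the Gaussian $L^2$ space, $(u_\omega,u_{\omega'})=(\omega\cdot\omega')^l$. Project the $B_i$ onto the $l$th Wiener chaos, and let $P$ be the orthogonal projection onto the span of the results. Let $\omega,\omega'$ be independent and uniform on $\mathbb S^{q-1}$. The Cauchy--Schwarz inequality for Hilbert--Schmidt operators gives
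\[
\E_\omega\|Pu_\omega\|^2=\operatorname{trace}\big(P\,\E_\omega[u_\omega\otimes u_\omega]\big)\le\big(M\,\E(\omega\cdot\omega')^{2l}\big)^{1/2}=\Big(M\prod_{i=0}^{l-1}\frac{2i+1}{q+2i}\Big)^{1/2}\le\frac12.
\]

Put $y(x)=-(\psi_j(x))_{j\le q}$, so that $|y(x)|\ge a_1$. The conditional mean of $\partial_1p(x)$ given $Z$ is $e^{y\cdot Z}$ times a factor that is at least one and does not depend on $Z$. The component of $e^{y\cdot z}$ in the $l$th chaos is $e^{|y|^2/2}|y|^l(l!)^{-1/2}u_{y/|y|}$. After the change of variables $Z'=OZ$, every $F$ as in the statement therefore satisfies
\[
\mathcal E(F)^2\ge\frac{a_1^{2l}}{l!}\int_\Omega\big(1-\|Pu_{Oy(x)/|y(x)|}\|^2\big)\,dx.
\]
The right-hand side does not depend on the $h_i$, and its average over the orthogonal group is at least $a_1^{2l}/(2\,l!)$. Some $O$ attains at least this value.
\end{proof}

\section{Conclusion}

With the branch features~\eqref{eq:BM}, the DetONet converges at a rate that does not deteriorate with the number of encoded coordinates, and its readout remains linear. For Darcy flow under~\eqref{D1} or~\eqref{D2}, the optimal mean-square branch exponent in $H^1$ is $\min\{s,k+1\}$, and training the hidden layer cannot increase it. For unbounded inputs with $s\ge k+1$, we obtain every smaller exponent but do not know whether $M^{-(k+1)}$ itself is attained. The mean-square bound uses the independence and symmetry of the coordinates, whereas the uniform bound on the cube uses neither. The trunk term is that of~\cite{lee}, and we have not tried to optimize the constants.

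\appendix
\section{Proof of Lemma~\ref{lem:darcy}}\label{app}

\begin{proof}
Since $\beta$ is nonincreasing and summable, $\beta_j\le C/j$. Put $U:=\|\sum_j|Z_j||\psi_j|\|_{L^\infty(\Omega)}$. We first show that
\begin{equation}\label{eq:moments}
\E e^{\lambda U}<\infty\qquad\text{for every }\lambda>0.
\end{equation}
Under~\eqref{D2}, we have $U\le\sum_j\beta_j^{s+1/2}|Z_j|$ with summable coefficients, and Jensen's inequality gives~\eqref{eq:moments}. Under~\eqref{D1}, we have $U\le C\sup_jj^{-s}|Z_j|$. For every $\lambda>0$ and $y\ge1$,
\[
\mathbb P\Big(\sup_jj^{-s}|Z_j|>y\Big)\le C_\lambda\sum_je^{-\lambda yj^s}\le C'_\lambda e^{-\lambda y},
\]
which again gives~\eqref{eq:moments}. The same tail bounds show that $j^{-s}Z_j\to0$ almost surely. Hence, in both cases, the series in~\eqref{eq:kappa} converges almost surely in $L^\infty(\Omega)$.

We next verify Assumption~\ref{ass:g}. For complex $a\in L^\infty(\Omega)$ with $\|\operatorname{Im}a\|_{L^\infty}<\pi/2$, the weak form of~\eqref{eq:darcy} with coefficient $e^a$ is coercive. Since operator inversion is holomorphic, so is the map $a\mapsto p(e^a)$. If $\|\operatorname{Im}a\|_{L^\infty}\le1$, the Lax--Milgram lemma applied to $p-p_D$ gives
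\begin{equation}\label{eq:LM}
\|p(e^a)\|_{H^1}\le Ce^{2\|a\|_{L^\infty}}.
\end{equation}
Let $G_0(z):=C\exp(2\|\log\kappa_z\|_{L^\infty}+2)$. This function satisfies the growth condition with $L=2\sup_j\|\psi_j\|_{L^\infty}$. Both $G_0(0)$ and, by~\eqref{eq:moments}, $\E G_0(Z)^2$ are bounded independently of $q$.

Suppose that $\rho_j\ge0$ and $\sum_j\rho_j|\psi_j|\le1$. Then $g$ is holomorphic near the closed polydisc with center $z$ and radii $\rho_j$, and it is bounded by $G_0(z)$ on this polydisc. Parseval's identity on the distinguished boundary gives
\begin{equation}\label{eq:hardy}
\sum_\mu\rho^{2\mu}(\mu!)^{-2}\|\partial^\mu g(z)\|_{H^1}^2\le G_0(z)^2.
\end{equation}
We also use that $\mu!\le\nu^{|\mu|}$ for $\mu\in\{0,\dots,\nu\}^q$. Under~\eqref{D1}, the choice $\rho_j=\beta_j^{-s}$ proves Assumption~\ref{ass:g} with the sequence $\nu^{1/s}\beta$ and $G=G_0$.

Under~\eqref{D2}, fix $\mu\ne0$, choose $\rho_j=\mu_j|\mu|^{-1}\beta_j^{-s-1/2}$, and keep only the term $\mu$ in~\eqref{eq:hardy}. Since $\mu!\le\mu^\mu$ and $|\mu|^{|\mu|}\le e^{|\mu|}|\mu|!$, we obtain
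\[
\|\partial^\mu g(z)\|_{H^1}\le G_0(z)\,e^{|\mu|}|\mu|!\,(\beta^\mu)^{s+1/2}.
\]
This bound also holds for $\mu=0$. As $2-2s\le1$, for a sufficiently large constant $K$ we get
\[
\sum_{\mu\in\{0,\dots,\nu\}^q}\frac{\|\partial^\mu g(z)\|_{H^1}^2}{(|\mu|!\,(K\beta)^\mu)^{2s}}\le G_0(z)^2\sum_\mu\frac{|\mu|!}{\mu!}\big(\nu e^2K^{-2s}\beta\big)^\mu\le2G_0(z)^2.
\]
Thus Assumption~\ref{ass:g} holds with the sequence $K\beta$ and $G=\sqrt2\,G_0$.

It remains to bound the modeling error. Write $p=p(\kappa)$, $p_q=g(Z)$, and $\zeta=\sum_{j>q}Z_j\psi_j$. Subtracting the weak forms gives $(\kappa\nabla(p-p_q),\nabla v)=((\kappa_Z-\kappa)\nabla p_q,\nabla v)$ for all $v\in H^1(\Omega)$ that vanish on $\Gamma_D$. We have $\kappa\ge ce^{-U}$ and $|\kappa-\kappa_Z|\le Ce^U|\zeta|$. Taking $v=p-p_q$ and using the Poincar\'e inequality, we find
\begin{equation}\label{eq:pert}
\|p-p_q\|_{H^1}\le Ce^{2U}\|\zeta\nabla p_q\|_{L^2(\Omega)}.
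\end{equation}
Define $U'$ and $U''$ like $U$, but with the sums over $j\le q$ and $j>q$, respectively. Then $U',U''\le U\le U'+U''$. The pair $(U',p_q)$ is independent of $(U'',\zeta)$, so
\[
\E\|p-p_q\|_{H^1}^2\le C\int_\Omega\E\big[e^{4U''}\zeta(x)^2\big]\ \E\big[e^{4U'}|\nabla p_q(x)|^2\big]\,dx.
\]
The $Z_j$ are independent and centered, with uniformly bounded fourth moments. Together with~\eqref{eq:moments} and either~\eqref{D1} or~\eqref{D2}, this gives
\[
\E\big[e^{4U''}\zeta(x)^2\big]\le C\big(\E\zeta(x)^4\big)^{1/2}\le C\sum_{j>q}\psi_j(x)^2\le C\beta_{q+1}^{2s}\le Cq^{-2s}.
\]
The integral of the second factor is bounded by~\eqref{eq:moments} and~\eqref{eq:LM}, which proves~\eqref{eq:model}. Finally, if $|Z_j|\le1$ for all $j$, then $U\le C$ and $\|\zeta\|_{L^\infty}\le Cq^{1/2-s}$. The last assertion then follows from~\eqref{eq:pert} and~\eqref{eq:LM}.
\end{proof}

\end{document}
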